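# Discrepancy, ordering and optimality of deterministic resampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Particles can be resampled by sorting them along the Hilbert curve and keeping their weighted quantiles at $N$ prescribed points. The known variance bounds and central limit theorem for this method require independent random points. For the fixed grid of Kitagawa (1996), and for the shifted grid of systematic resampling, the worst-case error in dimension $d$ is of order $N^{-1/d}$. We show that the randomness of the particles makes randomness in the points unnecessary. Our main result is a Koksma-type inequality for independent particles and an arbitrary fixed point set. For models with Lipschitz regularity, and under mild further conditions, it implies that resampling adds nothing to the asymptotic variance of a particle filter whenever the points have discrepancy $O(N^{-1+1/(2d)-\epsilon})$. This exponent is sharp. For grids we obtain the mean square error $N^{-1-2/d}$ up to logarithms, and show that no resampling scheme has a better order. We also compute the leading term of the bias, which vanishes for the midpoint grid, and draw consequences for long time horizons.

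## 1 Introduction

A particle filter repeatedly replaces $N$ weighted particles by $N$ equally weighted ones. One way to do this is to sort the particles and keep their weighted quantiles at levels $u_1,\dots,u_N$. On the real line, Kitagawa (1996) considered two choices of levels: one independent uniform point in each of $N$ strata, and a fixed grid. Shifting the grid by a single uniform variable gives the systematic scheme of Carpenter et al. (1999). In higher dimension one sorts along the Hilbert curve (Gerber and Chopin, 2015). Hilbert-ordered systematic resampling is used, for instance, in the correlated pseudo-marginal method of Deligiannidis et al. (2018).

Gerber, Chopin and Whiteley (2019), henceforth GCW, proved that an ordered scheme is consistent as soon as the discrepancy of its points tends to zero. For stratified points they proved much more. The resampling variance of a Lipschitz function is $O(N^{-1-1/d})$, and the filter satisfies a central limit theorem to which resampling contributes nothing. Li et al. (2022) improved the variance bound to $O(N^{-1-2/d})$. Related results on stratified resampling are due to Webber (2019) and, without sorting, to Flenghi and Jourdain (2023).

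These variance bounds and limit theorems rest on the conditional independence of the selected particles. Systematic resampling lacks this property, and deterministic resampling is not even unbiased. When $d=1$, Koksma's inequality is an adequate substitute. When $d\ge3$, there are inputs on which both schemes are far less accurate than multinomial resampling (Section 2.2). To our knowledge, no central limit theorem has been established for either Hilbert-ordered scheme when $d\geq2$. Deterministic methods based on optimal transport (Reich, 2013; Li et al., 2026) are of a different kind, since they move the particles.

Our first main result, Theorem 1, bounds the resampling error by the discrepancy of the points times a variation of the test function, as Koksma's inequality does. For independent particles, however, the variation need only be measured at resolution $N^{-1/2}$ along the curve. No densities are required. The proof writes the error as the difference of a forward and a backward martingale. This device goes back to Lyons and Zheng (1988) and Föllmer et al. (1995), and the inequality is a relative of Davie's (2007) estimate on regularisation by Brownian noise.

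Section 4 gives finer results for grids: the optimal rate up to logarithms, and the leading term of the bias. Section 5 treats particle filters. It extends the central limit theorem of GCW to fixed point sets and locates the discrepancy exponent at which that theorem breaks down. For mixing models, it also shows that Kitagawa's midpoint scheme is stable in time and gives an asymptotically unbiased likelihood estimate when $N$ is proportional to the number of observations.

The proofs are in the supplementary material, which follows the references.

## 2 Preliminaries

### 2.1 Notation and conventions

The state space is $\mathcal X=[0,1]^d$. Other products of intervals, such as $\mathbb R^d$, are mapped into it coordinate by coordinate. We write $\lambda$ for Lebesgue measure and $V(f)$ for the total variation of $f:[0,1]\to\mathbb R$.

Let $H:[0,1]\to\mathcal X$ be the Hilbert curve and $h$ a Borel map with $H(h(x))=x$. We call $h(x)$ the key of $x$. We use three standard facts (see GCW, Section 4.2 and supplement).

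- $|H(z)-H(z')|\le c_d|z-z'|^{1/d}$, where $c_d=2\sqrt{d+3}$.
- $H$ maps the intervals $[k2^{-md},(k+1)2^{-md}]$, said to be of level $m$, onto the dyadic cubes of side $2^{-m}$.
- $h$ maps Lebesgue measure to Lebesgue measure.

For $\gamma\in(0,1]$, let $[\varphi]_\gamma$ be the $\gamma$-Hölder constant of $\varphi$, and put $\beta=\gamma/d$. Then $\varphi=F\circ h$, where $F=\varphi\circ H$ is $\beta$-Hölder with constant at most $c_d[\varphi]_\gamma$. The letters $c,C$ denote positive constants that do not depend on $N$ and may change from line to line.

### 2.2 Ordered resampling schemes: definitions and properties

Consider particles $X^1,\dots,X^N$ with weights $g^n\ge0$. Put $S=\sum_ng^n$ and $\pi^N=S^{-1}\sum_ng^n\delta(X^n)$. Sort the particles by key, breaking ties by label. Let $X^{(i)}$ be the particle of rank $i$, and $C_i$ the normalised weight of the first $i$ particles.

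Given points $u_1,\dots,u_N\in(0,1]$, the particle of rank $i$ receives one offspring for each $u_j$ in $(C_{i-1},C_i]$. Let $\rho^N$ be the empirical measure of the offspring. The resampling error is
$$\mathcal E(\varphi)=\rho^N(\varphi)-\pi^N(\varphi),$$
with $\mathcal E=0$ if $S=0$. The *grid with offset* $\alpha\in(0,1]$ is $u_j=(j-1+\alpha)/N$. A fixed offset gives Kitagawa's deterministic scheme, and a uniform random offset gives systematic resampling.

Let $\Delta(x)=N^{-1}\#\{j:u_j\le x\}-x$ on $[0,1]$, and $\Delta=0$ elsewhere. The star discrepancy of the points is $D^\star=\|\Delta\|_\infty$. It is at most $1/N$ for grids and for stratified points. By definition,
$$\mathcal E(\varphi)=\sum_{i=1}^N\varphi(X^{(i)})\{\Delta(C_i)-\Delta(C_{i-1})\}.\tag{1}$$
Since $\Delta(0)=\Delta(1)=0$, summation by parts gives Koksma's inequality and, by concavity of $z^\beta$, its Hölder version:
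$$|\mathcal E(f\circ h)|\le D^\star V(f),\qquad|\mathcal E(\varphi)|\le c_d[\varphi]_\gamma D^\star N^{1-\beta}.\tag{2}$$

For a grid and a Lipschitz function, the second bound is of order $N^{-1/d}$. This order is attained by a variant of the alternating example of Douc et al. (2005). Take $N=2\cdot2^{md}$ and $\varphi(x)=x_1$. Inside each dyadic cube of side $2^{-m}$, place two particles whose first coordinates differ by $2^{-m}/2$. Give weight 1 to the earlier one and weight 3 to the later one. The difference has a common sign in at least half of the cubes; in the others, make the two particles coincide. Any grid treats all the pairs alike, so $|\mathcal E(\varphi)|\ge N^{-1/d}/16$ for every offset.

## 3 A discrepancy inequality for independent particles

### 3.1 A general result

In a particle filter, the inputs to a resampling step are independent given their parents. This motivates the first of two assumptions.

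**(H1)** The pairs $(X^n,g^n)$ are independent. For some $p>0$, there is a partition of $[0,1]$ into $R$ intervals such that $\mathbb P(h(X^n)\in I)\le1-p$ for every $n$ and every interval $I$ of the partition.

**(H2)** The weights take values in $\{0,1,\dots,K\}$.

**Theorem 1.** *Assume (H1) and (H2), and fix any points $u_1,\dots,u_N$. For $\delta\in(0,1)$, put*
$$A=\frac Rp\log\frac{4R(NK+1)^2}{\delta}.$$
*Let $\varphi$ be bounded and measurable, let $f$ have bounded variation, and write $\varphi^\circ=\varphi-f\circ h$. With probability at least $1-\delta$,*
$$|\mathcal E(\varphi)|\le D^\star\Big\{V(f)+4\Big(A\sum_{n=1}^N\mathbb E\,\varphi^\circ(X^n)^2\Big)^{1/2}+2A\|\varphi^\circ\|_\infty\Big\}.$$

The idea of the proof is as follows. Regard each particle as a candidate for an interval $I$, which turns out to be present or absent. An absent candidate does not change the cumulative weight, so its term in (1) is zero. Each term can therefore be multiplied by a centred version of the presence indicator without changing the sum. The terms containing $\Delta(C_{i-1})$ then form a martingale from left to right, and those containing $\Delta(C_i)$ form one from right to left.

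Approximating $\varphi\circ H$ by a function with about $\sqrt{NA}$ steps gives the next result.

**Corollary 1.** *Under (H1) and (H2), with probability at least $1-\delta$,*
$$|\mathcal E(\varphi)|\le14\,c_d[\varphi]_\gamma\,D^\star\,(NA)^{(1-\beta)/2}.$$

Up to the factor $A$, the term $N^{1-\beta}$ in (2) is thus replaced by its square root. If $D^\star\le1/N$, $R$ and $p$ are fixed, and $K$ is polynomial in $N$, the squared error is $O_P(N^{-1-\gamma/d}\log N)$. Apart from the logarithm, this is the bound that GCW (Theorem 5) obtained on average over stratified points. Here it holds for each point set.

### 3.2 Discussion of (H1) and (H2)

Beyond independence, (H1) asks only that no particle be nearly certain to land in one small set. It allows atoms, as in Metropolis moves, and dynamics in which only some coordinates are noisy. Theorem 1 uses no property of the Hilbert curve, so it holds for any sorting key.

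Assumption (H2) describes fixed-point arithmetic, and only the number of digits enters the bound. Under (H2), the offset $\alpha$ selects the same particles as $\lceil\alpha S\rceil/S$. At the price of replacing $\delta$ by $\delta/(NK)^2$ in $A$, the bounds therefore hold simultaneously for all grids, with $1/N$ in place of $D^\star$.

Real weights reduce to (H2) unless a point almost coincides with a cumulative weight. Define the event
$$T_K=\{|C_i-u_j|\le N/K\text{ for some }1\le i<N\text{ and some }j\}.$$

**Lemma 1.** *Let $g^n\in[0,1]$.*

1. *If $S\ge1$, replacing each $g^n$ by $\lceil Kg^n\rceil$ changes $\pi^N(\varphi)$ by at most $2\|\varphi\|_\infty N/(KS)$, and leaves $\rho^N$ unchanged outside $T_K$.*
2. *Let the pairs $(X^n,g^n)$ be independent and let all $u_j$ lie in $[N^{-2},1-N^{-2}]$. Suppose that, for at least $m$ labels $n$, the law of $g^n$ dominates $c\nu_n$, where $\nu_n$ is a probability measure with $\nu_n(\Gamma)\le\kappa\lambda(\Gamma)^b$ for all Borel $\Gamma$. Then*
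$$\mathbb P(T_K,\ S\ge1)\le(1-c)^m+2\kappa N^2(2N^4/K)^b.$$

### 3.3 Sharpness

The power of $N$ in Corollary 1 cannot be lowered, even for a linear test function and equal weights.

**Proposition 1.** *Let the particles be i.i.d. uniform with equal weights, and let $\varphi(x)=x_1$. For $N$ large and every integer $1\le k\le\sqrt N$, there is a point set with $D^\star\le(k+1)/N$ such that*
$$\mathbb P\Big(\mathcal E(\varphi)\ge c\,\frac kN\,N^{(1-1/d)/2}\Big)\ge\frac12,$$
*where $c$ depends only on $d$.*

## 4 Deterministic and systematic resampling

Grids do better than the worst point sets of comparable discrepancy. In this section the weights are real and are not rounded. We assume:

**(D)** The pairs $(X^n,g^n)$ are independent, $g^n\in[0,1]$, and each $X^n$ has a density with values in $[1/\kappa,\kappa]$.

### 4.1 Rate of convergence

**Theorem 2.** *Let $\beta=\gamma/d\le1/2$. Assume (D), and that $\mathbb P(g^n\in\Gamma)\le\kappa\lambda(\Gamma)^{2\beta}$ for all $n$ and all Borel $\Gamma$. Let $\mathcal H=\{\varphi:\|\varphi\|_\infty\le1,\ [\varphi]_\gamma\le1\}$. The following hold for $N$ large, with constants depending only on $d,\gamma,\kappa$.*

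1. *For systematic resampling, and for every fixed offset in $[1/N,1-1/N]$,*
$$\sup_{\varphi\in\mathcal H}\mathbb E\,\mathcal E(\varphi)^2\le CN^{-1-2\gamma/d}(\log N)^5.$$
2. *For every rule that assigns integer offspring numbers to the particles, whether or not it is ordered or unbiased,*
$$\sup_{\varphi\in\mathcal H}\mathbb E\,\mathcal E(\varphi)^2\ge cN^{-1-2\gamma/d}.$$

The condition on the weights holds if their densities are bounded in $L^q$, with $q=1/(1-2\beta)$. Its role is to keep most weights away from multiples of the grid spacing. For $\gamma=1$, the rate is the one found by Li et al. (2022) for stratified points.

### 4.2 Bias

The bias of deterministic resampling comes from the two ends of the curve. We need the weight function not to be flat there.

**(E)** $g^n=G(X^n)$ with $1/\kappa\le G\le1$. Within distance $1/\kappa$ of each of $H(0)$ and $H(1)$, the function $G$ is $C^1$ and has a partial derivative whose absolute value stays in $[1/\kappa,\kappa]$.

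We weight the error by $\ell^N=S/N$, because this is the form needed for likelihood estimates.

**Theorem 3.** *Assume (D) and (E), fix $\alpha\in(0,1)$, and put $\eta=1/\{2d(d+2)\}$. If $\|\varphi\|_\infty\le1$ and $[\varphi]_1\le1$, then*
$$\mathbb E[\ell^N\mathcal E(\varphi)]=\mathbb E[\ell^N]\,\frac{\alpha-1/2}{N}\,\{\varphi(H(1))-\varphi(H(0))\}+O(N^{-1-\eta}),$$
*with a constant depending only on $d,\kappa,\alpha$.*

GCW observed that the offset $1/2$ minimises the Kolmogorov error bound on the real line. Theorem 3 singles it out in every dimension: it is the only offset whose bias is $o(1/N)$ for all Lipschitz functions.

## 5 Implications for particle algorithms

### 5.1 Set-up

Consider a Feynman–Kac model with initial law $\mu$, Markov kernels $M_t$, and measurable potentials $G_0(x_0)$ and $G_t(x_{t-1},x_t)$ with values in $[0,1]$. Write $Q_t(x,\mathrm dy)=M_t(x,\mathrm dy)G_t(x,y)$. The normalising constants $L_t$, assumed positive, and the filtering distributions $\pi_t$ are defined by
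$$L_t\pi_t(\varphi)=\mu(G_0\,Q_1\cdots Q_t\varphi).$$
To treat time 0 like the others, set $M_0(x,\cdot)=\mu$ and $L_{-1}=L^N_{-1}=1$. The state at time $-1$ plays no role.

At time $t$, the filter draws $X_t^n\sim M_t(\hat X_{t-1}^n,\cdot)$ independently and sets $g_t^n=G_t(\hat X_{t-1}^n,X_t^n)$. It then obtains $\hat X_t^{1},\dots,\hat X_t^N$ by ordered resampling. We write $\pi_t^N,\rho_t^N,\mathcal E_t,\ell_t^N$ for the quantities defined above, and $L_t^N=\prod_{s\le t}\ell_s^N$. The point sets may depend on $t$ and $N$. They are either deterministic or drawn independently at each step.

### 5.2 Central limit theorem

Call $w:\mathcal X\to[1,\infty]$ *admissible* if all its moments are finite under each law $\mu M_1\cdots M_t$. Call a bounded measurable function $\varphi$ *$\gamma$-regular* if
$$|\varphi(x)-\varphi(y)|\le\{w(x)+w(y)\}|x-y|^\gamma$$
for some admissible $w$. We make two assumptions.

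**(M)** The law $\mu$ is not a point mass. For some admissible $w$, we have $M_t(x,\Gamma)\le1-1/w(x)$ whenever $t\ge1$ and $\Gamma$ has diameter at most $1/w(x)$.

**(W)** At each time $t$, at least one of the following holds.

- (a) Resampling uses the rounded weights $\lceil Kg_t^n\rceil$, with $N\le K\le N^C$.
- (b) $G_t$ takes values in $k^{-1}\mathbb Z$ for some integer $k$.
- (c) Each $u_j$ is random with a density bounded by $N$, as in systematic resampling.
- (d) All $u_j$ lie in $[N^{-2},1-N^{-2}]$, and the law of $G_t(x,\cdot)$ under $M_t(x,\cdot)$ has a non-zero absolutely continuous part for $x$ in a set of positive $\pi_{t-1}$-measure.

**Theorem 4.** *Assume (M) and (W), and that the point sets satisfy, for some $\epsilon>0$,*
$$D^\star\le C N^{-1+\gamma/(2d)-\epsilon}.\tag{3}$$
*Let $\varphi$ be bounded and measurable. Then $\pi_t^N(\varphi)\to\pi_t(\varphi)$ in probability. If moreover $\varphi_s=Q_{s+1}\cdots Q_t\varphi$ is $\gamma$-regular for each $s<t$, then*
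$$\sqrt N\{L_t^N\pi_t^N(\varphi)-L_t\pi_t(\varphi)\}\Rightarrow\mathcal N(0,\sigma_t^2(\varphi)),\qquad\sigma_t^2(\varphi)=\sum_{s=0}^tL_{s-1}^2\,\pi_{s-1}(v_s),$$
*where $\varphi_t=\varphi$ and $v_s(x)$ is the variance of $G_s(x,\cdot)\varphi_s$ under $M_s(x,\cdot)$.*

Taking $\varphi=1$ gives the limit law of the likelihood estimate. Applying the theorem to $\varphi-\pi_t(\varphi)$ gives
$$\sqrt N\{\pi_t^N(\varphi)-\pi_t(\varphi)\}\Rightarrow\mathcal N\big(0,\sigma_t^2(\varphi-\pi_t(\varphi))/L_t^2\big).$$
Only mutation terms appear. This is the optimal variance that GCW (Theorem 7) obtained for ordered stratified resampling.

As an example, take a linear Gaussian signal in $\mathbb R^d$ with non-degenerate noise and bounded likelihoods $G_t(x_t)$. Map each coordinate into $(0,1)$ by $x\mapsto\frac12+\frac1\pi\arctan x$. In the original coordinates, each $\varphi_s$ with $s<t$ is bounded and Lipschitz. Hence (M) and 1-regularity hold with $w(x)=C(1+|x|^2)$, for every bounded measurable $\varphi$. Gaussian likelihoods satisfy (d), so Kitagawa's scheme is covered in exact arithmetic.

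For $\gamma=1$, the exponent in (3) is sharp.

**Proposition 2.** *Let $d\ge2$ and let $D_NN^{1-1/(2d)}\to\infty$. There are a model with unit potentials and smooth positive transition densities, and point sets with $D^\star\le D_N$ for $N$ large, such that $\sqrt N\{\pi_1^N(\varphi)-\pi_1(\varphi)\}$ is not tight for $\varphi(x)=x_1$.*

Points with much smaller discrepancy than i.i.d. uniform variables can therefore destroy the Monte Carlo rate.

### 5.3 Long time horizons

With a biased scheme, one must check that the errors do not accumulate.

**Theorem 5.** *Suppose that $\mu$ and all $M_t(x,\cdot)$ have densities with values in $[1/\kappa,\kappa]$, that these densities are $\kappa$-Lipschitz in $x$, and that each $G_t$ depends only on $x_t$ and satisfies (E). Use the grid with offset $1/2$. There are $C$ and $N_0$, depending only on $d$ and $\kappa$, such that for $N\ge N_0$, all $t$, and all measurable $\varphi$ with $\|\varphi\|_\infty\le1$,*
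$$\mathbb E\{\pi_t^N(\varphi)-\pi_t(\varphi)\}^2\le\frac CN,\qquad\Big|\log\frac{\mathbb EL_t^N}{L_t}\Big|\le\frac{Ct}{N^{1+\eta}}.$$

In particle MCMC (Andrieu et al., 2010), $N$ is usually taken proportional to $t$. If $\kappa$ can be chosen independently of the parameter, a chain based on deterministic resampling then targets a distribution within $O(t^{-\eta})$ of the posterior in total variation.

## 6 Conclusion

Once the particles are ordered along the Hilbert curve, the noise of the mutation step does the work of random resampling. Under the conditions above, systematic resampling and Kitagawa's deterministic scheme have the same asymptotic variance as ordered stratified resampling, in every dimension. Among fixed offsets, the midpoint should be preferred.

Three limitations remain. The bounds of Theorem 2 differ by a logarithmic factor. Theorem 4 excludes fully deterministic dynamics, and it uses Hölder regularity where continuity suffices for stratified points. Finally, we do not know whether (W) can be dropped.

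## References

Andrieu, C., Doucet, A. and Holenstein, R. (2010). Particle Markov chain Monte Carlo methods. *J. R. Stat. Soc. B* 72, 269–342.

Carpenter, J., Clifford, P. and Fearnhead, P. (1999). Improved particle filter for nonlinear problems. *IEE Proc. Radar Sonar Navig.* 146, 2–7.

Davie, A. M. (2007). Uniqueness of solutions of stochastic differential equations. *Int. Math. Res. Not.*, rnm124.

Del Moral, P. (2004). *Feynman–Kac Formulae*. Springer.

Deligiannidis, G., Doucet, A. and Pitt, M. K. (2018). The correlated pseudomarginal method. *J. R. Stat. Soc. B* 80, 839–870.

Douc, R., Cappé, O. and Moulines, E. (2005). Comparison of resampling schemes for particle filtering. arXiv:cs/0507025.

Flenghi, R. and Jourdain, B. (2023). Central limit theorem for the stratified resampling mechanism. arXiv:2308.02186.

Föllmer, H., Protter, P. and Shiryaev, A. N. (1995). Quadratic covariation and an extension of Itô's formula. *Bernoulli* 1, 149–169.

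Gerber, M. and Chopin, N. (2015). Sequential quasi Monte Carlo. *J. R. Stat. Soc. B* 77, 509–579.

Gerber, M., Chopin, N. and Whiteley, N. (2019). Negative association, ordering and convergence of resampling methods. *Ann. Statist.* 47, 2236–2260. Numbering follows arXiv:1707.01845.

Kitagawa, G. (1996). Monte Carlo filter and smoother for non-Gaussian nonlinear state space models. *J. Comput. Graph. Statist.* 5, 1–25.

Li, M., Meng, C. and Liu, J. S. (2026). Free-support Wasserstein resampling in sequential Monte Carlo. arXiv:2610.17924.

Li, Y., Wang, W., Deng, K. and Liu, J. S. (2022). Stratification and optimal resampling for sequential Monte Carlo. *Biometrika* 109, 181–194.

Lyons, T. J. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158, 249–271.

Reich, S. (2013). A nonparametric ensemble transform method for Bayesian inference. *SIAM J. Sci. Comput.* 35, A2013–A2024.

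Webber, R. J. (2019). Unifying sequential Monte Carlo with resampling matrices. arXiv:1903.12583.

# Supplementary material

## S1 Proofs for Section 3

### S1.1 Proof of Theorem 1

By linearity and (2), it suffices to treat $f=0$.

*Candidates.* Fix an interval $I$ of the partition. Let $B_n=\mathbf 1\{h(X^n)\in I\}$ and $q_n=\mathbb P(B_n=1)\le1-p$. If $B_n=1$, set $(\tilde X^n,\tilde g^n)=(X^n,g^n)$. Otherwise draw $(\tilde X^n,\tilde g^n)$ afresh from the law of $(X^n,g^n)$ given $B_n=1$, using any fixed law if $q_n=0$.

These $N$ candidates are independent of each other and of $(B_n)$. Condition on them, and index them by $i=1,\dots,N$ in order of key, with ties broken by label. The variables $B_i$ remain independent. The candidates with $B_i=1$ are the particles in $I$, in the correct order.

*Two martingales.* Let $a$ be the total weight of the particles to the left of $I$, and let $b=a+\sum_iB_i\tilde g_i$. The particles in $I$ contribute to (1) the amount
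$$\mathcal E_I=\sum_i\varphi(\tilde X_i)\Big[\Delta\Big(\frac{b-\sum_{j>i}B_j\tilde g_j}S\Big)-\Delta\Big(\frac{a+\sum_{j<i}B_j\tilde g_j}S\Big)\Big].$$
The bracket vanishes when $B_i=0$. We may therefore multiply it by $\varepsilon_i=(B_i-q_i)/(1-q_i)$, which equals 1 when $B_i=1$. This gives $\mathcal E_I=Y^-(b,S)-Y^+(a,S)$, where
$$Y^+(x,s)=\sum_i\varepsilon_i\varphi(\tilde X_i)\,\Delta\Big(\frac{x+\sum_{j<i}B_j\tilde g_j}s\Big),$$
$$Y^-(x,s)=\sum_i\varepsilon_i\varphi(\tilde X_i)\,\Delta\Big(\frac{x-\sum_{j>i}B_j\tilde g_j}s\Big).$$
For *fixed* $(x,s)$, the first sum is a martingale when the $B_i$ are revealed in increasing order. The second is a martingale when they are revealed in decreasing order.

*Concentration.* We have $\mathbb E\varepsilon_i=0$, $|\varepsilon_i|\le1/p$ and $\mathbb E\varepsilon_i^2\le q_i/p$. Let $|\theta|\le p/\|\varphi\|_\infty$. Since $e^y\le1+y+y^2$ for $|y|\le1$, successive conditioning gives
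$$\mathbb E\big[e^{\theta Y^\pm(x,s)/D^\star}\mid\text{candidates}\big]\le\prod_n\big\{1+\theta^2q_n\varphi(\tilde X^n)^2/p\big\}.$$
This product does not depend on the order of the candidates. By their independence, its expectation is at most $\exp(\theta^2\sigma_I^2/p)$, where $\sigma_I^2=\sum_n\mathbb E[B_n\varphi(X^n)^2]$.

Put $\Lambda=pA/R$. Markov's inequality with $|\theta|=\min\{(p\Lambda)^{1/2}/\sigma_I,\ p/\|\varphi\|_\infty\}$ shows that
$$|Y^\pm(x,s)|\le D^\star\big\{2\sigma_I(\Lambda/p)^{1/2}+\Lambda\|\varphi\|_\infty/p\big\}$$
except with probability $2e^{-\Lambda}$.

By (H2), $a$, $b$ and $S$ lie in $\{0,\dots,NK\}$. Take a union bound over $(x,s)$, the two martingales and the $R$ intervals. The total exceptional probability is at most $4R(NK+1)^2e^{-\Lambda}=\delta$. Summing over $I$ and using $\sum_I\sigma_I\le(R\sum_n\mathbb E\varphi(X^n)^2)^{1/2}$ completes the proof. ∎

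### S1.2 Proof of Corollary 1

If $A>N$, the claim follows from (2). Otherwise put $m=\lceil\sqrt{NA}\rceil$ and $c_0=c_d[\varphi]_\gamma$. Cut $[0,1]$ into $m$ equal intervals, and on each let $f$ equal the value of $\varphi\circ H$ at the left endpoint. Then $V(f)\le c_0m^{1-\beta}$ and $\|\varphi^\circ\|_\infty\le c_0m^{-\beta}$. Since $A\le\sqrt{NA}\le m$, Theorem 1 gives the bound $7c_0D^\star m^{1-\beta}$. Finally, $m\le2\sqrt{NA}$. ∎

### S1.3 Proof of Lemma 1

We have $0\le\lceil Kg^n\rceil/K-g^n\le1/K$. The new vector of normalised weights is therefore a mixture of the old one and another probability vector, with coefficient at most $N/(KS)$ on the latter. This bounds the change in $\pi^N(\varphi)$. It also shows that each $C_i$ moves by at most $N/K$, which proves part 1.

For part 2, use independent coins with success probability $c$ to decide whether each of the $m$ weights is drawn from $\nu_n$. All the coins fail with probability $(1-c)^m$. Otherwise, let $n$ be the first success, and condition on the coins and on all the other particles.

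On $T_K$, some initial segment $P$ of the sorted particles and some $j$ satisfy
$$\Big|\sum_l(\mathbf 1\{l\in P\}-u_j)g^l\Big|\le N^2/K.$$
There are at most $N$ possibilities for $P\setminus\{n\}$, two for the membership of $n$, and $N$ for $j$. In each case the coefficient of $g^n$ has absolute value at least $N^{-2}$. Hence $g^n$ lies in one of $2N^2$ fixed intervals of length at most $2N^4/K$. ∎

### S1.4 Proof of Proposition 1

Choose $m$ with $16c_dN^{-1/(2d)}\le2^{-m}<32c_dN^{-1/(2d)}$. In each interval of level $m$, choose intervals $J^-$ and $J^+$ of level $m+2$ whose cubes lie in the lowest and highest quarters of the parent cube in the direction $x_1$. The values of $F=\varphi\circ H$ on $J^+$ exceed those on $J^-$ by at least $2^{-m}/2$. Both intervals have length at least $16N^{-1/2}$, so each has at least $k$ of the numbers $i/(N+1)$ in its interior.

Start from the grid $u_i=(i-1/2)/N$, which selects every particle once. In each interval of level $m$, match $k$ indices $i$ from $J^-$ with $k$ indices $i'$ from $J^+$, and move $u_i$ to $u_{i'}$. Different intervals involve disjoint ranges of indices, so $D^\star\le(k+1)/N$.

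The sorted keys $Z_{(i)}$ are uniform order statistics, and
$$\mathcal E(\varphi)=N^{-1}\sum_{(i,i')}\{F(Z_{(i')})-F(Z_{(i)})\}.$$
Put $e_0=k2^{m(d-1)}/N$. If each $Z_{(i)}$ is replaced by its mean $i/(N+1)$, the right side is at least $e_0/2$. Since $\mathrm{Var}\,Z_{(i)}\le1/N$,
$$\mathbb E|F(Z_{(i)})-F(i/(N+1))|\le c_dN^{-1/(2d)}\le2^{-m}/16.$$
The replacement thus costs at most $e_0/8$ in $L^1$. By Markov's inequality, $\mathcal E(\varphi)\ge e_0/4$ with probability at least $1/2$. The choice of $m$ gives $e_0\ge c(k/N)N^{(1-1/d)/2}$. ∎

## S2 Proofs for Section 4

Let $\psi(x)=1/2-(x-\lfloor x\rfloor)$, and let $\langle x\rangle$ be the distance from $x$ to $\mathbb Z$. For a grid, $N\Delta(x)=1/2-\alpha+\psi(Nx-\alpha)$ on $[0,1]$. Thus (1) becomes
$$N\mathcal E(\varphi)=\sum_i\varphi(X^{(i)})\{\psi(NC_i-\alpha)-\psi(NC_{i-1}-\alpha)\}.\tag{S.1}$$
Off the integers, $\psi(x)=\sum_{k\ge1}\sin(2\pi kx)/(\pi k)$. The partial sums are uniformly bounded, and the remainder after $K$ terms is at most $1/(K\langle x\rangle)$.

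Under (D), assumption (H1) holds with $R=\lceil2\kappa\rceil$ equal intervals and $p=1/2$. Note also that $N/S\ge1$.

### S2.1 Proof of Theorem 2, upper bound

A uniform offset falls outside $[1/N,1-1/N]$ with probability $2/N$. By (2), this event contributes $O(N^{-1-2\beta})$ to the mean square error. We may therefore fix $\alpha$ in that interval. Since $|\mathcal E(\varphi)|\le2$, we may also discard events of probability $O(N^{-2})$.

*Step 1: reduction to one frequency.* Each weight exceeds a fixed positive constant with probability at least $1/2$, so $\mathbb P(S<1)$ is exponentially small. By Lemma 1, we may discard $T_K$ when $K\ge N^3$ is a large enough power of $N$. Then $\langle NC_i-\alpha\rangle\ge N^2/K$ for $0\le i\le N$.

Put $S_i=SC_i$ and
$$U(\xi)=\sum_i\varphi(X^{(i)})\big(e^{2\pi\mathrm i\xi S_i}-e^{2\pi\mathrm i\xi S_{i-1}}\big).$$
Truncating the Fourier series in (S.1) after $K$ terms gives
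$$N|\mathcal E(\varphi)|\le1+\sum_{k\le K}\frac{|U(kN/S)|}{\pi k}\le1+C\log N\sup_{1\le\xi\le NK}|U(\xi)|.$$
As $|U'|\le4\pi N^2$, the supremum may be restricted to polynomially many fixed frequencies, at an additive cost $O(1)$. It remains to prove that, for every $r>0$ and each fixed $\xi\ge1$,
$$\mathbb P\big(|U(\xi)|^2>C_rN^{1-2\beta}(\log N)^3\big)\le C_rN^{-r},\tag{S.2}$$
with $C_r$ independent of $\xi$.

*Step 2: a martingale.* It suffices to treat the contribution of one interval $I$ of the partition. Condition on its candidates, as in Section S1.1. Here $1/(\kappa R)\le q_i\le1/2$. Write
$$\varphi_i=\varphi(\tilde X_i),\quad\varphi_0=\varphi_1,\quad\omega_i=e^{2\pi\mathrm i\xi\tilde g_i},\quad z_i=\prod_{j\le i}\omega_j^{B_j}.$$
Up to a factor of modulus one, the contribution of $I$ is $U_I=\sum_i\varphi_i(z_i-z_{i-1})$. Put
$$\chi_i=1-q_i(1-\omega_i),\qquad v_i=1-|\chi_i|^2=q_i(1-q_i)|1-\omega_i|^2.$$
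Then $|1-\chi_i|\le\sqrt{v_i}$, and $0<v_i\le1$ almost surely. The variables $z_i-\chi_iz_{i-1}$ are martingale differences bounded by $C\sqrt{v_i}$.

Define $y_N=\varphi_N$ and $y_{i-1}=\chi_iy_i-(\varphi_i-\varphi_{i-1})$. These numbers depend only on the candidates. Summation by parts gives
$$U_I=y_0-\varphi_0+\sum_iy_i(z_i-\chi_iz_{i-1}).$$
Apply Azuma's inequality to the real and imaginary parts. Except with conditional probability $O(N^{-r})$,
$$|U_I|^2\le C_r\log N\Big(1+|y_0|^2+\sum_iv_i|y_i|^2\Big).\tag{S.3}$$

*Step 3: an energy estimate.* Take any $f_0,\dots,f_N\in[-1,1]$ with $f_0=\varphi_0$, and put
$$x_i=y_i-\varphi_i+f_i,\qquad\tau_i=|\varphi_i-f_i|+|f_i-f_{i-1}|/\sqrt{v_i}.$$
Then $x_{i-1}=\chi_ix_i-(1-\chi_i)(\varphi_i-f_i)-(f_i-f_{i-1})$, and hence
$$|x_{i-1}|^2\le(1-v_i)|x_i|^2+2\sqrt{v_i}\,|x_i|\tau_i+\tau_i^2\le(1-v_i/2)|x_i|^2+3\tau_i^2.$$
Sum over $i$, using $x_N=f_N$, $x_0=y_0$ and $|y_i|\le|x_i|+\tau_i$. This gives
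$$|y_0|^2+\sum_iv_i|y_i|^2\le C\Big(1+\sum_i\tau_i^2\Big).\tag{S.4}$$

*Step 4: choice of $f$.* Except with probability $O(N^{-r})$, the candidates have two properties.

- Consecutive keys differ by at most $C\log N/N$. This holds because the keys are independent with densities bounded below on $I$.
- For each power of two $m\le N$, at most $C(Nm^{-2\beta}+\log N)$ indices satisfy $v_i\le8/m^2$. Indeed, as $\xi\ge1$, this inequality confines the candidate's weight to a set of measure $C/m$. That set has probability at most $Cm^{-2\beta}$, and Chernoff's bound applies.

Cut $1,\dots,N$ into consecutive blocks $J$, closing each block as soon as $|J|\sum_{i\in J}v_i\ge1$. The last block may remain unclosed. On a closed block $J=\{i_0+1,\dots,i_1\}$, let $f$ move from $\varphi_{i_0}$ to $\varphi_{i_1}$ with increments proportional to $v_i$. On an unclosed block, keep $f$ constant.

Let $o_J$ be the oscillation of $\varphi_i$ over $J$ and the preceding index. By the first property, $o_J\le C(|J|\log N/N)^\beta$. On $J$ we have $|\varphi_i-f_i|\le o_J$, and the closing rule gives $\sum_{i\in J}|f_i-f_{i-1}|^2/v_i\le|J|o_J^2$. Therefore
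$$\sum_i\tau_i^2\le C(\log N/N)^{2\beta}\sum_J|J|^{1+2\beta}.$$

Consider a block with $2\le m\le|J|<2m$. The mean of $v_i$ over its first $|J|-1$ indices is below $(|J|-1)^{-2}\le4/m^2$. At least $|J|/4$ of its indices therefore have $v_i\le8/m^2$. By the second property, such blocks have total length at most $C(Nm^{-2\beta}+\log N)$.

Summing over powers of two and using $2\beta\le1$ gives $\sum_J|J|^{1+2\beta}\le CN\log N$. Thus $\sum_i\tau_i^2\le CN^{1-2\beta}(\log N)^2$. Together with (S.3) and (S.4), this proves (S.2). ∎

### S2.2 Proof of Theorem 2, lower bound

We use the classical device of bumps with random signs. Cut $\mathcal X$ into cubes $\Gamma$ of side $1/m$, where $m=\lceil(2\kappa N)^{1/d}\rceil$. Put $b_\Gamma(x)=\frac12\mathrm{dist}(x,\mathbb R^d\setminus\Gamma)^\gamma$. Every sum $\sum_\Gamma\pm b_\Gamma$ belongs to $\mathcal H$. Averaging over the signs gives
$$\sup_{\varphi\in\mathcal H}\mathbb E\,\mathcal E(\varphi)^2\ge\mathbb E\sum_\Gamma\mathcal E(b_\Gamma)^2.$$

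With probability at least $2^{-d-1}/\kappa$, particle $n$ is alone in its cube $\Gamma$ and lies at distance at least $1/(4m)$ from its boundary. Its offspring number is an integer, so on this event
$$|\mathcal E(b_\Gamma)|\ge cN^{-1-\beta}\langle Ng^n/S\rangle.$$

Condition on $S'=S-g^n$, which is at least 1 with probability tending to one. On $[0,1]$, the map $g\mapsto Ng/(g+S')$ has derivative between $N/(4S')$ and $N/S'$, and $N/S'\ge1$. For $\zeta<1/2$, the set of $g$ mapped within $\zeta$ of an integer therefore has measure at most $24\zeta$. Hence
$$\mathbb P(\langle Ng^n/S\rangle\le\zeta)\le\kappa(24\zeta)^{2\beta}+o(1).$$
Fix $\zeta$ small enough that this is below $2^{-d-2}/\kappa$ for large $N$. Each particle then contributes at least $cN^{-2-2\beta}$ in expectation, and the result follows. ∎

### S2.3 Proof of Theorem 3

Under (D) and (E), the law of each particle dominates a multiple of the uniform law on a fixed small cube at $H(0)$. Under that uniform law, $G$ has a bounded density. Lemma 1 therefore applies with $b=1$ to all $N$ labels. Taking $K$ to be a large power of $N$ gives the following fact.

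**(∗)** Theorem 1 and Corollary 1 hold for the unrounded weights, with $A\le C\log N$, an additional error $N^{-2}\|\varphi\|_\infty$, and exceptional probability $O(N^{-2})$.

Choose a dyadic side length $s$ such that $m=Ns^d$ is of order $N^{4/(2d+3)}$. With $\eta'=1/\{d(2d+3)\}>\eta$, we have
$$ms^2\asymp N^{2\eta'},\qquad\sqrt m\,(\sqrt m/N)^{1/d}\asymp N^{-\eta'},\qquad s=O(N^{-\eta'}).\tag{S.5}$$
Call $[0,s^d]$ and $[1-s^d,1]$ the end intervals. Write $F=\varphi\circ H=F_0+F_1$, where $F_0$ is continuous, equals $F$ between the end intervals, and is constant on each of them.

*The ends.* The function $F_1$ vanishes between the end intervals. Approximate it by a function $f$ with $\lceil\sqrt m\rceil$ equal steps on each end interval and equal to zero in between. The uniform error is at most $\zeta=C(\sqrt m/N)^{1/d}$, and $V(f)\le C\sqrt m\,\zeta$. The expected number of particles in the end intervals is at most $2\kappa m$. By (∗) and (S.5),
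$$N\,\mathbb E|\mathcal E(F_1\circ h)|\le C\sqrt{m\log N}\,\zeta+C/N=O(N^{-\eta}).$$

*The middle.* Let $Z_{(i)}$ be the sorted keys. Since $\psi(-\alpha)=\alpha-1/2$, summation by parts in (S.1) gives
$$N\mathcal E(F_0\circ h)=(\alpha-\tfrac12)\{F_0(Z_{(N)})-F_0(Z_{(1)})\}+\sum_{i<N}\psi(NC_i-\alpha)\{F_0(Z_{(i)})-F_0(Z_{(i+1)})\}.\tag{S.6}$$
Both end intervals are occupied except with probability $Ce^{-cm}$. In that case the first term is $(\alpha-\frac12)\{F(1)-F(0)\}+O(s)$. It remains to show that the sum, multiplied by $\ell^N$, has negligible mean.

Given that its key lies in an end interval, a particle can be taken to be uniform on the corresponding cube with probability $\kappa^{-2}$. Fix all its coordinates except the one singled out by (E). Its weight then has density at least $1/(\kappa s)$ on an interval of length $s/\kappa$. Thus, with probability $\kappa^{-4}$ overall, the weight can be generated as $g_0+sW/\kappa$, where $W$ is uniform on $[0,1]$ and independent of $g_0$. Call such particles free.

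Except with probability $Ce^{-cm}$, each end has at least $cm$ free particles. Pair the free particles of the two ends in order of label. Let $\mathcal G$ be generated by the pairing, by all unpaired particles, by the values $g_0$ of the paired ones, and by the sum $W+W'$ within each pair. Then $S$ is $\mathcal G$-measurable.

Given $\mathcal G$, the variables $W$ of the left end are independent and uniform on intervals of length $1-|W+W'-1|$. Each length is at least $1/2$ with probability $3/4$, independently over pairs. So, except with probability $Ce^{-cm}$, at least $cm$ of them are.

Let $a$ be the total weight in the left end interval. Use $|\sin x/x|\le(1+x^2/3)^{-1/2}$ and $N/S\ge1$. On the event just described,
$$\big|\mathbb E[e^{2\pi\mathrm ikNa/S}\mid\mathcal G]\big|\le(1+ck^2s^2)^{-cm},\qquad k\ge1.$$

The differences of $F_0$ in (S.6) are $\mathcal G$-measurable. A difference can be non-zero only if the first $i$ particles include the whole left end and none of the right end. For such $i$, the variable $NC_i-Na/S$ is $\mathcal G$-measurable. The Fourier series of $\psi$ then gives
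$$|\mathbb E[\psi(NC_i-\alpha)\mid\mathcal G]|\le\sum_{k\ge1}k^{-1}(1+ck^2s^2)^{-cm}\le Cs^{-2}e^{-cms^2}.$$
By (S.5), this is smaller than any power of $1/N$. Since $\ell^N\le1$ is $\mathcal G$-measurable, the proof is complete. ∎

## S3 Proofs for Section 5

The reductions to one-step errors below are the standard ones (Del Moral, 2004). Define the mutation error
$$\mathcal M_s(f)=\ell_s^N\pi_s^N(f)-\rho_{s-1}^N(Q_sf).$$
Given the past, it is an average of $N$ independent centred variables bounded by $2\|f\|_\infty$.

### S3.1 Proof of Theorem 4

Sums of admissible functions are admissible, so one $w$ serves for (M) and for all the $\varphi_s$. Fix a small $\zeta>0$. A particle has at most $N$ offspring, so
$$\mathbb E\sum_nw(X_s^n)^r\le N^{s+1}\,\mu M_1\cdots M_s(w^r).$$
Taking $r$ large shows that, with probability tending to one, $w\le N^\zeta$ at all particles up to time $t$.

Whenever the parents satisfy this bound, (M) implies (H1) conditionally on the past, with $p=N^{-\zeta}$ and $R=\lceil(c_dN^\zeta)^d\rceil$ equal intervals. The same holds at time 0 for $N$ large, because $\mu$ is not a point mass. For $K$ polynomial in $N$ and $\delta=1/N$, we get $A=O(N^{(d+1)\zeta}\log N)$.

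*Consistency.* Suppose that $\rho_{s-1}^N(f)\to\pi_{s-1}(f)$ in probability for every bounded measurable $f$. Since $\mathcal M_s(f)\to0$, we obtain $\ell_s^N\to L_s/L_{s-1}>0$ and $\pi_s^N(f)\to\pi_s(f)$.

We claim that $\mathcal E_s(f)$ differs by $O_P(1/N)$ from the error associated with integer weights bounded by a power of $N$.

- In case (b) of (W), the two errors coincide.
- In case (a), the claim is part 1 of Lemma 1, since $S$ is of order $N$.
- In case (c), we use in addition the bound $\mathbb P(T_K)\le2N^4/K$.
- In case (d), there are $c>0$ and a set of positive $\pi_{s-1}$-measure on which the law of the weight dominates a measure of mass $c$ with density at most 1. By the induction hypothesis, a positive fraction of the parents lie in this set with probability tending to one. Part 2 of Lemma 1 then applies.

Apply Theorem 1 conditionally on the past and on the points, with the function of bounded variation equal to zero. This gives
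$$\mathcal E_s(f)=O_P\big(D^\star(\sqrt{NA}+A)+1/N\big).$$
By (3), $D^\star\le CN^{-1/2-\epsilon}$, so this tends to zero when $\zeta$ is small. The induction is complete.

*Fluctuations.* Telescoping gives
$$L_t^N\pi_t^N(\varphi)-L_t\pi_t(\varphi)=\sum_{s\le t}L_{s-1}^N\mathcal M_s(\varphi_s)+\sum_{s<t}L_s^N\mathcal E_s(\varphi_s).$$
On $\{w\le N^\zeta\}$, the function $\varphi_s$ is $\gamma$-Hölder with constant $2N^\zeta$. It extends to $\mathcal X$ with the same constant, and the extension agrees with $\varphi_s$ at all particles with probability tending to one. Corollary 1 and (3) give, for $\zeta$ small,
$$\mathcal E_s(\varphi_s)=O_P\big(N^\zeta N^{-1+\beta/2-\epsilon}(NA)^{(1-\beta)/2}+1/N\big)=o_P(N^{-1/2}).$$

Given the past, $\sqrt N\mathcal M_s(\varphi_s)$ has variance $\rho_{s-1}^N(v_s)$, which converges to $\pi_{s-1}(v_s)$. Its summands are bounded, so its conditional characteristic function converges in probability to that of $\mathcal N(0,\pi_{s-1}(v_s))$. Conditioning successively for $s=t,\dots,0$ shows that these variables converge jointly to independent Gaussian variables. Since $L_s^N\to L_s$, Slutsky's lemma concludes the proof. ∎

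### S3.2 Proof of Proposition 2

Let $\mu$ be uniform, and let $M_1(x,\cdot)$ have density $1+(x_1-\frac12)(y_1-\frac12)$. Then $M_1\varphi(x)=\frac12+\frac1{12}(x_1-\frac12)$, so
$$\pi_1^N(\varphi)-\pi_1(\varphi)=\tfrac1{12}\mathcal E_0(\varphi)+O_P(N^{-1/2}).$$
Use the points of Proposition 1 with $k=\lfloor\min(ND_N-1,\sqrt N)\rfloor$. With probability at least $1/2$, we have $\sqrt N\mathcal E_0(\varphi)\ge ckN^{-1/(2d)}$. This lower bound tends to infinity. ∎

### S3.3 Proof of Theorem 5

We may assume $\kappa\ge2$. Fix $t$ and put
$$k_s=Q_{s+1}\cdots Q_t1,\qquad\iota_s=\inf k_s,\qquad\varphi_s=Q_{s+1}\cdots Q_t(\varphi-\pi_t(\varphi)).$$
The Markov kernel $Q_{s+1}(x,\mathrm dy)k_{s+1}(y)/k_s(x)$ dominates $\kappa^{-2}$ times a probability measure that does not depend on $x$. It maps $\varphi_{s+1}/k_{s+1}$ to $\varphi_s/k_s$. Since $\pi_s(\varphi_s)=0$, it follows that
$$|\varphi_s|\le2\varrho^{t-s}k_s,\qquad\varrho=1-\kappa^{-2}.$$
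The assumptions on the densities now give, for $s<t$,
$$\|k_s\|_\infty+[k_s]_1\le C\iota_s,\qquad\|\varphi_s\|_\infty+[\varphi_s]_1\le C\varrho^{t-s}\iota_s.\tag{S.7}$$
The bounds on the supremum norms also hold for $s=t$.

*Filtering error.* Let $r_s=\pi_s^N(\varphi_s)/\pi_s^N(k_s)$ and $\hat r_s=\rho_s^N(\varphi_s)/\rho_s^N(k_s)$, with $\hat r_{-1}=0$. Both are bounded by $2\varrho^{t-s}$ in absolute value, and $r_t=\pi_t^N(\varphi)-\pi_t(\varphi)$. Moreover,
$$r_s-\hat r_{s-1}=\frac{\mathcal M_s(\varphi_s)-\hat r_{s-1}\mathcal M_s(k_s)}{\ell_s^N\pi_s^N(k_s)},\qquad\hat r_s-r_s=\frac{\mathcal E_s(\varphi_s)-r_s\mathcal E_s(k_s)}{\rho_s^N(k_s)}.$$
The denominators are at least $\iota_s/\kappa$. Given the past, (D) and (E) hold, so (∗) yields
$$\|\mathcal E_s(f)\|_{L^2}\le C(\|f\|_\infty+[f]_1)N^{-1/2}.$$
By (S.7), each increment leading to $r_t$ has $L^2$ norm at most $C\varrho^{t-s}N^{-1/2}$. Summing over $s$ proves the first bound.

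*Likelihood.* Put $Z_s=L_s^N\rho_s^N(k_s)$ and $Z_{-1}=L_t$, so that $Z_t=L_t^N$. Given the past before the mutation at time $s$,
$$\mathbb E[Z_s\mid\text{past}]=Z_{s-1}+L_{s-1}^N\,\mathbb E[\ell_s^N\mathcal E_s(k_s)\mid\text{past}].$$
The last term vanishes for $s=t$, because $k_t=1$. For $s<t$, Theorem 3 with $\alpha=1/2$ and (S.7) bound its absolute value by $CN^{-1-\eta}L_{s-1}^N\iota_s$. Also $Z_{s-1}\ge L_{s-1}^N\iota_s/\kappa$.

Hence $|\mathbb EZ_s/\mathbb EZ_{s-1}-1|\le CN^{-1-\eta}$ for $0\le s<t$. Multiplying these $t$ ratios proves the second bound. ∎
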